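\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{remark}[Theorem]{Remark}
\newtheorem{example}[Theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}
\title{Extended mean field games with terminal constraint:\\ a sharp criterion for local solvability via concave pairings}
\author{Claude}
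\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear-quadratic extended mean field games in $\R^d$ with nonlinear mean field terms, coefficients adapted to the common noise, an invertible control matrix and the constraint $X_T=0$. Such a game may have no equilibrium, however short the horizon. The decisive quantity is the gain, the matrix through which the mean drift responds to the mean adjoint process. For Brownian common noise and any compact set $\cG$ of matrices, we prove that all games with gain in $\cG$, square integrable exogenous drifts being allowed, are uniquely solvable on short horizons if and only if $\cG$ is dissipative for a concave pairing, a nonlinear substitute for the inner product. Under an additional condition on the lower order coefficients the horizon is arbitrary. For $d\le2$ the criterion is equivalent to strict monotonicity with respect to a bilinear form, so the classical monotonicity assumption is necessary. For every $d\ge3$ it is strictly weaker, and it gives globally solvable forward--backward systems that are not monotone for any nonzero bilinear form.
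\end{abstract}

\textbf{MSC-classification}: 49N80; 60H10; 93E20

\section{Introduction}

The theory of mean field games (MFGs), due to Huang, Malham\'e and Caines \cite{HMC} and Lasry and Lions \cite{LL}, replaces a game among many small players by a fixed point problem for one representative player; see Carmona and Delarue \cite{CD}. The game is called extended when the players also interact through their controls. A standard example is trading under market impact. There the position often has to be closed at a given date, which leads to the constraint $X_T=0$.

For a single player this constraint can be handled by backward equations with singular terminal value \cite{AJK} or by decoupling fields \cite{AFKP}. Several assets are treated by Horst and Xia \cite{HX}, and recently by Ackermann et al.\ \cite{AKPP} and Fu et al.\ \cite{FRSX}. These are minimization problems, and their Riccati equations are symmetric.

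Games do not have this symmetry. Fu et al.\ \cite{FGHP} solve a scalar linear liquidation MFG, under a weak interaction condition when information is private. Campi et al.\ \cite{CDV} study convex terminal constraints in a different regime, where the control acts on the volatility. Our starting point is the work of Hua and Luo \cite{HL}. For a scalar state and deterministic coefficients, they allow nonlinear mean field terms in the dynamics and in the cost, and replace weak interaction by sign conditions. They arrive at a new type of forward--backward stochastic differential equation (FBSDE), with two boundary conditions on the forward component and none on the backward one. We ask which condition really governs the solvability of this system, in any dimension and with random coefficients.

The question already arises on short horizons. An ordinary Lipschitz FBSDE of this form is always solvable in small time \cite{Ant}. Monotonicity \cite{HP,PW} or bounds on a decoupling field \cite{MWZZ,HLdiag} are needed only to reach long horizons. Under the terminal constraint the principal part of the linearized system is
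\begin{equation}\label{principal}
d\nu_t=-G_tY_t\,dt,\qquad Y\text{ is a martingale on }[0,T),\qquad \nu_0\text{ is given},\qquad \nu_T=0 .
\end{equation}
It is invariant under a change of time scale, so nothing is gained by making $T$ small. We call $G$ the \emph{gain}. For a single player it is symmetric and positive definite, and the sign conditions of \cite{HL} make it a positive number. In a multidimensional game it can be any matrix.

We fix a compact set $\cG$ of matrices and consider all games whose gain takes values in $\cG$. Our results are the following.
\begin{itemize}
\item If $\cG$ is dissipative for a concave pairing (Definition \ref{def}), each of these games has a unique equilibrium on short horizons. Under a condition on the lower order coefficients this holds on all horizons. If the pairing is also nonnegative on the diagonal, the equilibrium is the limit of the penalized ones (Theorem \ref{thm1}).
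\item If $\cG$ is not dissipative and the common noise is Brownian, then on every horizon some linear game with gain in $\cG$ and a square integrable exogenous drift has no equilibrium (Theorem \ref{thm2}).
\item For $d\le2$, dissipativity is equivalent to strict monotonicity with respect to a bilinear form. For $d\ge3$ there are dissipative sets that are not even weakly monotone for any nonzero bilinear form (Theorem \ref{thm3}).
\end{itemize}
Thus monotonicity of the gain is the right assumption precisely in dimensions one and two. We are not aware of an earlier necessary and sufficient condition for multidimensional MFGs with terminal constraint. The criterion concerns the whole class of games with gain in $\cG$, not one particular game, and we do not treat coefficients that depend on the idiosyncratic noise.

The reduction to a system for the conditional means follows Li et al.\ \cite{LMWZ} and \cite{HL}. We solve that system by the continuation method of \cite{HP,PW}, with a one-sided inequality for concave pairings in place of It\^o's product rule. For the converse we build the pairing as a value function, in the spirit of Burkholder's method for martingale inequalities \cite{Bur}. The planar case rests on a four-point cycle of the kind found by Aumann and Hart \cite{AH} and Tartar \cite{Tar}. Related rigidity theorems for $2\times2$ matrices are due to Sz\'ekelyhidi \cite{Sz} and Khovanskii and Novikov \cite{KN}; we do not use them.

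Section 2 contains the model and the main results. Section 3 contains the proofs and an explicit planar game without equilibrium.

\textbf{Notations and Conventions.}
Let $(\Omega,\cF,\mathbb P)$ carry filtrations $\F^0\subset\F$, indexed by $[0,\infty)$ and satisfying the usual conditions. The filtration $\F^0$ describes the common noise. We assume that $\cF^0_0$ is trivial and that
\begin{equation}\label{immersion}
\E[\zeta|\cF^0_s]=\E[\zeta|\cF^0_t]\qquad\text{for }s\ge t\text{ and }\zeta\in L^1(\cF_t).
\end{equation}
This holds when $\F$ is generated by $\F^0$ and an independent filtration. The common noise is called Brownian if $\F^0$ is the augmented filtration of a Brownian motion $W^0$.

For a filtration $\mathbb G$, $L^2_{\mathbb G}$ is the space of $\R^d$-valued progressive processes with $\|v\|^2:=\E\int_0^T|v_t|^2dt<\infty$. For $v\in L^2_\F$, $\bar v$ is a progressive version of $\E[v_t|\cF^0_t]$. We write $|\cdot|$ for the Euclidean and the operator norm, a prime for the Jacobian in the space variable, and $F^\circ:=F-d^{-1}(\tr F)I$ for the trace-free part of a matrix. Constants $C$ may change from line to line.

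\section{Setting and Main results}

Consider many players with states in $\R^d$, who interact through their average state and their average control, and who must all reach the origin at time $T$. In the formal limit the two averages become processes $\nu,\mu\in L^2_{\F^0}$. The representative player chooses $\alpha\in L^2_\F$, has the state
\[
X^\alpha_t=\xi+\int_0^t\big[A_sX^\alpha_s+B_s\alpha_s+f(s,\nu_s)+b(s,\mu_s)\big]ds,
\]
and pays
\[
\mathcal J(\alpha|\mu,\nu):=\frac12\E\int_0^T\Big[\big|Q_t^{1/2}(X^\alpha_t+l(t,\nu_t))\big|^2+\big|R_t^{1/2}(\alpha_t+h(t,\mu_t))\big|^2\Big]dt .
\]

\noindent\textbf{Problem (C-MF)} Find $\mu,\nu\in L^2_{\F^0}$ and a minimizer $\alpha$ of $\mathcal J(\cdot|\mu,\nu)$ over $\{\alpha\in L^2_\F:X_T^\alpha=0\}$ such that $\mu=\bar\alpha$ and $\nu=\bar X^\alpha$.

\smallskip
\noindent\textbf{Problem (P-MF)} Given $L>0$, do the same with the cost $\mathcal J(\alpha|\mu,\nu)+\frac L2\E|X^\alpha_T|^2$, minimized over all of $L^2_\F$.

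\smallskip
A solution is called an equilibrium. We work under the following assumption.

\smallskip
\noindent\textbf{Assumption (H).} There is a constant $K$ such that:
\begin{itemize}
\item[(i)] $\xi$ is $\cF_0$-measurable and square integrable.
\item[(ii)] $A,B,Q,R$ are $\F^0$-progressive $d\times d$ matrices, $Q\ge0$ and $R>0$ are symmetric, and $A,B,B^{-1},Q,R,R^{-1}$ are bounded by $K$.
\item[(iii)] $f,b,l,h:\Omega\times[0,T]\times\R^d\to\R^d$ are $\F^0$-progressive and $C^1$ in the last variable. Their values at $0$ belong to $L^2_{\F^0}$ and their Jacobians are bounded by $K$. Moreover, $I+h'$ is invertible and $|(I+h')^{-1}|\le K$.
\end{itemize}
The \emph{gain} of the game is
\begin{equation}\label{gain}
\Gamma(t,m):=\big(B_t+b'(t,m)\big)\big(I+h'(t,m)\big)^{-1}R_t^{-1}B_t^\top .
\end{equation}
The game \emph{has gain in} $\cG$ if $\Gamma(t,m)\in\cG$ for all $(\omega,t,m)$. Every bounded $\F^0$-progressive matrix process $G$ is a gain, namely that of the linear game
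\begin{equation}\label{linear}
A=Q=0,\quad B=R=I,\quad f=l=h=0,\quad b(t,m)=(G_t-I)m+\beta_t,\qquad\beta\in L^2_{\F^0}.
\end{equation}

\begin{definition}\label{def}
A function $\Theta:\R^d\times\R^d\to\R$ is a \emph{concave pairing} with constant $K_\Theta>0$ if
\begin{itemize}
\item[(P1)] $\Theta(sx,y)=\Theta(x,sy)$ for all $s\in\R$, and this value equals $s\Theta(x,y)$ when $s\ge0$;
\item[(P2)] $y\mapsto\Theta(x,y)$ is concave;
\item[(P3)] $|\Theta(x,y)-\Theta(\tilde x,y)|\le K_\Theta|x-\tilde x||y|$.
\end{itemize}
A nonempty compact set $\cG\subset\R^{d\times d}$ is \emph{dissipative for} $\Theta$ if
\begin{equation}\label{D}
\Theta(x+Gy,y)\ge\Theta(x,y)+|y|^2\qquad\text{for all }x,y\in\R^d,\ G\in\cG .
\end{equation}
It is \emph{dissipative} if such a $\Theta$ exists. It is \emph{monotone} if there is a matrix $H$ with $\langle Gy,Hy\rangle>0$ for all $G\in\cG$ and $y\ne0$.
\end{definition}

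The last notion is the strict form of the condition that Peng and Wu \cite{PW} impose on the dependence of the forward drift on $Y$. A monotone set is dissipative for a large multiple of $\langle x,Hy\rangle$. Our main results are as follows.

\begin{Theorem}\label{thm1}
Suppose that (H) holds and that the game has gain in a compact set $\cG$ which is dissipative for $\Theta$. Assume one of the following:
\begin{itemize}
\item[(a)] $T\le T_0$, where $T_0>0$ is a constant depending only on $K$, $K_\Theta$ and $\max_{G\in\cG}|G|$;
\item[(b)] $T$ is arbitrary, and there is $\theta\ge0$ such that for all $(\omega,t)$ and $x,m\in\R^d$,
\[
\Theta\big(x,Q_t(I+l'(t,m))x\big)\ge\theta|x|^2,\qquad
\max\big(|A_t^\circ|,|f'(t,m)^\circ|\big)\le\frac{\sqrt\theta}{2K_\Theta}.
\]
\end{itemize}
Then problem (C-MF) has a unique equilibrium $(\mu,\nu)$. If in addition $\Theta(x,x)\ge0$ for all $x$, then problem (P-MF) has a unique equilibrium $(\mu^L,\nu^L)$ for every $L>0$, and $\|\mu^L-\mu\|+\|\nu^L-\nu\|\to0$ as $L\to\infty$.
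\end{Theorem}

\begin{Theorem}\label{thm2}
Let the common noise be Brownian and let $\cG\subset\R^{d\times d}$ be nonempty and compact. The following are equivalent.
\begin{itemize}
\item[(i)] $\cG$ is dissipative.
\item[(ii)] For every $K$ there is $T_0>0$ such that problem (C-MF) has a unique equilibrium whenever (H) holds with constant $K$, the gain is in $\cG$, and $T\le T_0$.
\item[(iii)] For some $T>0$ and some $\xi$, problem (C-MF) with coefficients \eqref{linear} has at least one equilibrium for every $\F^0$-progressive $\cG$-valued $G$ and every $\beta\in L^2_{\F^0}$.
\end{itemize}
\end{Theorem}

\begin{Theorem}\label{thm3}
If $d\le2$, a nonempty compact set $\cG\subset\R^{d\times d}$ is dissipative if and only if it is monotone. If $d\ge3$, there is a compact dissipative set $\cG$ such that $H=0$ is the only matrix with $\langle Gy,Hy\rangle\ge0$ for all $G\in\cG$ and $y\in\R^d$.
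\end{Theorem}

\begin{remark}
For $d=1$ trace-free parts vanish. The assumptions of \cite{HL} give $\Gamma\ge c$ for a constant $c>0$, and $Q(1+l')\ge0$. Their setting is therefore contained in case (b), with $\Theta(x,y)=xy/c$ and $\theta=0$. No sign condition on $\xi$, $A$ or $f'$ is needed.
\end{remark}

\section{Solving problem (C-MF) via concave pairings}

In subsection \ref{s1} we reduce the game to an FBSDE for the conditional means. We solve it in subsection \ref{s2} and prove the converse in subsection \ref{s3}. Subsection \ref{s4} compares dissipativity with monotonicity. We let $L\in(0,\infty]$, where $L=\infty$ stands for problem (C-MF).

\subsection{Reduction to the conditional means}\label{s1}

For $\mathbb G\in\{\F,\F^0\}$, let $\cN_{\mathbb G}$ be the closed subspace of all $v\in L^2_{\mathbb G}$ with $\int_0^Tv_tdt=0$. Let $\cM_{\mathbb G}$ consist of the elements of $L^2_{\mathbb G}$ having a version that is a c\`adl\`ag martingale on $[0,T)$. We always use this version. The next lemma is the usual first order calculus of liquidation problems (compare \cite{AJK,BSV}).

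\begin{lemma}\label{orth}
\begin{itemize}
\item[(i)] Let $y,k\in L^2_{\mathbb G}$ satisfy $y+\int_0^\cdot k_sds\in\cM_{\mathbb G}$. Let $x$ be adapted and absolutely continuous, with $\dot x\in L^2_{\mathbb G}$ and $x_T=0$. Then, as $t\uparrow T$,
\begin{equation}\label{decay}
\E|x_t|^2=o(T-t),\qquad \E|y_t|^2=o\big((T-t)^{-1}\big).
\end{equation}
If also $x_0=0$, then $\E\int_0^T\langle y_t,\dot x_t\rangle dt=\E\int_0^T\langle k_t,x_t\rangle dt$.
\item[(ii)] $\cM_{\mathbb G}$ is the orthogonal complement of $\cN_{\mathbb G}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\E|x_t|^2\le(T-t)\E\int_t^T|\dot x_s|^2ds$. For $M\in\cM_{\mathbb G}$ the function $\E|M_t|^2$ is non-decreasing, so $(T-t)\E|M_t|^2\le\E\int_t^T|M_s|^2ds$. This proves \eqref{decay}. The identity follows from the product rule on $[0,t]$, since $\E\langle x_t,y_t\rangle\to0$.

(ii) Part (i) with $k=0$ gives $\cM_{\mathbb G}\perp\cN_{\mathbb G}$. Conversely, let $y\perp\cN_{\mathbb G}$, $s<T$, and let $E$ be an event known at time $s$. Testing with $1_E\varphi(t)$, where $\varphi$ is deterministic, supported in $(s,T)$ and of integral zero, shows that $t\mapsto\E[1_Ey_t]$ is a.e.\ constant on $(s,T)$. Write $\E_s$ for the conditional expectation at time $s$. It follows that $M_s:=\E_s[\varepsilon^{-1}\int_s^{s+\varepsilon}y_tdt]$ does not depend on $\varepsilon\in(0,T-s]$ and is a martingale. Letting $\varepsilon\to0$ gives $M_s=y_s$ at every Lebesgue point of $s\mapsto y_s\in L^2(\Omega)$.
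\end{proof}

By Hadamard's global inversion theorem, $m\mapsto m+h(t,m)$ has a $C^1$ inverse $\rho(t,\cdot)$. It is $K$-Lipschitz and progressive, and $|\rho(t,0)|\le K|h(t,0)|$. Put
\[
\hat\mu(t,y):=\rho(t,-R_t^{-1}B_t^\top y),\quad g(t,y):=-B_t\hat\mu(t,y)-b(t,\hat\mu(t,y)),\quad q(t,x):=Q_t(x+l(t,x)).
\]
These maps are uniformly Lipschitz, their values at $0$ lie in $L^2_{\F^0}$, and $g'(t,y)=\Gamma(t,\hat\mu(t,y))$. Consider the FBSDE
\begin{equation}\label{FB}
\left\{\begin{aligned}
d\nu_t&=\big[A_t\nu_t+f(t,\nu_t)-g(t,Y_t)\big]dt,\\
dY_t&=-\big[A_t^\top Y_t+q(t,\nu_t)\big]dt+dM_t,\\
\nu_0&=\E[\xi],\qquad \nu_T=0\ \text{ if }L=\infty,\qquad Y_T=L\nu_T\ \text{ if }L<\infty .
\end{aligned}\right.
\end{equation}
A solution is a pair $\nu,Y\in L^2_{\F^0}$ with $M\in\cM_{\F^0}$. For $L=\infty$ the backward equation holds on $[0,T)$. For $L<\infty$ it holds on $[0,T]$, with $M$ a square integrable martingale there.

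\begin{lemma}\label{reduction}
Under (H), the map $(\nu,Y)\mapsto(\hat\mu(\cdot,Y),\nu)$ is a bijection from the solutions of \eqref{FB} onto the equilibria $(\mu,\nu)$.
\end{lemma}

\begin{proof}
Let $L=\infty$ and fix $\mu,\nu\in L^2_{\F^0}$. Since $B^{-1}$ is bounded, the path $(1-t/T)\xi$ is attainable. The admissible controls thus form a nonempty closed affine space, on which the uniformly convex functional $\mathcal J$ has a unique minimizer $\alpha$. Let $X$ be its state and set
\[
U_t:=-(B_t^\top)^{-1}R_t(\alpha_t+h(t,\mu_t)),\qquad k_t:=A_t^\top U_t+Q_t(X_t+l(t,\nu_t)).
\]
The admissible variations of the state are $\eta=\int_0^\cdot v_sds$ with $v\in\cN_\F$, and the control varies by $B^{-1}(v-A\eta)$. The derivative of $\mathcal J$ in this direction is
\[
\E\int_0^T\big[\langle k_t,\eta_t\rangle-\langle U_t,v_t\rangle\big]dt=-\E\int_0^T\Big\langle U_t+\int_0^tk_sds,\ v_t\Big\rangle dt .
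\]
By Lemma \ref{orth}, $U+\int_0^\cdot k_sds\in\cM_\F$. By \eqref{immersion}, $\bar U+\int_0^\cdot\bar k_sds\in\cM_{\F^0}$, and $\bar X$ solves the state equation with control $\bar\alpha$ and initial value $\E[\xi]$.

If $(\mu,\nu)$ is an equilibrium, then $\mu+h(\cdot,\mu)=-R^{-1}B^\top\bar U$. Hence $\mu=\hat\mu(\cdot,\bar U)$ and $(\nu,\bar U)$ solves \eqref{FB}.

Conversely, let $(\nu,Y)$ solve \eqref{FB} and let $\mu=\hat\mu(\cdot,Y)$. Put $x=\bar X-\nu$ and $y=\bar U-Y$. Then $\bar\alpha-\mu=-R^{-1}B^\top y$, $x_0=x_T=0$, and
\[
\dot x=Ax-BR^{-1}B^\top y,\qquad y+\int_0^\cdot(A_s^\top y_s+Q_sx_s)ds\in\cM_{\F^0}.
\]
Lemma \ref{orth}(i) gives $\|R^{-1/2}B^\top y\|^2+\|Q^{1/2}x\|^2=0$. So $y=0$, then $x=0$, and $(\mu,\nu)$ is an equilibrium. The map is injective because $\hat\mu(t,\cdot)$ is.

For $L<\infty$ the stochastic maximum principle gives the same equation for $U$, with $U_T=LX_T$. The argument is unchanged, except that the last identity has the additional nonnegative term $L\E|x_T|^2$ on its left side.
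\end{proof}

\subsection{Sufficiency of the criterion}\label{s2}

Let $\cG$ be dissipative for $\Theta$. By (P1) and (P2), $\Theta$ is superadditive in $y$ and vanishes if $x=0$ or $y=0$. Together with (P3) this gives
\begin{equation}\label{bounds}
|\Theta(x,y)|\le K_\Theta|x||y|,\qquad|\Theta(x,y)-\Theta(x,\tilde y)|\le K_\Theta|x||y-\tilde y| .
\end{equation}
Applying \eqref{D} at $x/s$, and then successively to the terms of a convex combination, we get
\begin{equation}\label{Dconv}
\Theta(x+sGy,y)\ge\Theta(x,y)+s|y|^2,\qquad s\ge0,\ G\in\conv\cG .
\end{equation}
In particular $\Theta(Gy,y)\ge|y|^2$, so every matrix in $\conv\cG$ is invertible. The next lemma replaces the product rule. It needs no smoothness of $\Theta$.

\begin{lemma}\label{energy}
Let $t\le T$ and $e,k\in L^2_{\F^0}$. Let $\kappa\ge0$ be bounded and $G$ be $\conv\cG$-valued, both $\F^0$-progressive. Suppose that $y+\int_0^\cdot k_sds$ is a square integrable c\`adl\`ag $\F^0$-martingale on $[0,t]$, and that $\dot x=-\kappa Gy+e$ with $x_0=0$. Then
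\[
\E\,\Theta(x_t,y_t)+\E\int_0^t\big[\kappa_s|y_s|^2-K_\Theta|e_s||y_s|+\Theta(x_s,k_s)\big]ds\le0 .
\]
\end{lemma}

\begin{proof}
Let $r<u$ be consecutive points of a partition of $[0,t]$. Since $y_r=\E[y_u+\int_r^uk_sds\,|\,\cF^0_r]$, Jensen's inequality and superadditivity give
\[
\E\,\Theta(x_r,y_r)\ge\E\,\Theta(x_r,y_u)+\E\int_r^u\Theta(x_r,k_s)ds .
\]
Next write
\[
x_r=x_u+\Big(\int_r^u\kappa_sG_sds\Big)y_u+\int_r^u\big[\kappa_sG_s(y_s-y_u)-e_s\big]ds .
\]
The matrix in parentheses belongs to $(\int_r^u\kappa_sds)\conv\cG$. By \eqref{Dconv} and (P3), pathwise,
\[
\Theta(x_r,y_u)\ge\Theta(x_u,y_u)+\int_r^u\big[\kappa_s|y_u|^2-K_\Theta|e_s||y_u|-C|y_s-y_u||y_u|\big]ds .
\]
Sum over the partition and let the mesh tend to zero. The process $x$ is continuous, $y$ is right-continuous, and $\sup_{s\le t}(|x_s|+|y_s|)$ is square integrable. The claim follows from (P3) and dominated convergence.
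\end{proof}

Fix $G_*\in\cG$. For $\lambda\in[0,1]$ and inputs $\beta,\gamma\in L^2_{\F^0}$, consider
\begin{equation}\label{FBl}
\left\{\begin{aligned}
d\nu_t&=\big\{\lambda[A_t\nu_t+f(t,\nu_t)-g(t,Y_t)]-(1-\lambda)G_*Y_t+\beta_t\big\}dt,\\
dY_t&=-\big\{\lambda[A_t^\top Y_t+q(t,\nu_t)]+\gamma_t\big\}dt+dM_t,
\end{aligned}\right.
\end{equation}
with the boundary conditions of \eqref{FB}.

\begin{lemma}\label{apriori}
Let the assumptions of Theorem \ref{thm1} hold, including $\Theta(x,x)\ge0$ if $L<\infty$. If $(\nu^i,Y^i)$ solves \eqref{FBl} with inputs $(\beta^i,\gamma^i)$, $i=1,2$, then
\[
\|\nu^1-\nu^2\|+\|Y^1-Y^2\|\le C\big(\|\beta^1-\beta^2\|+\|\gamma^1-\gamma^2\|\big),
\]
where $C$ does not depend on $\lambda$, $L$ or the inputs.
\end{lemma}

\begin{proof}
Denote the four differences by $x,y,\beta,\gamma$. Then $x_0=0$ and
\[
\dot x=\lambda Fx-Gy+\beta,\qquad dy=-(\lambda A^\top y+\lambda Sx+\gamma)dt+d(M^1-M^2).
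\]
Here $F$ and $S$ are the averages of $A+f'$ and $q'$ over the segment $[\nu^2_t,\nu^1_t]$, and $G\in\conv\cG$ is the average of $\lambda g'+(1-\lambda)G_*$ over $[Y^2_t,Y^1_t]$. By Gronwall's lemma,
\begin{equation}\label{gronwall}
\|x\|\le CTe^{CT}(\|y\|+\|\beta\|),
\end{equation}
with $C$ independent of $T$.

We shall apply Lemma \ref{energy} to $x$ and $y$, or to bounded positive multiples of them. In both cases the boundary term can be dropped. For $L=\infty$ it tends to zero as $t\uparrow T$, by \eqref{decay} and \eqref{bounds}. For $L<\infty$ it is nonnegative at $t=T$, because $y_T=Lx_T$.

\textbf{Step 1:} Assume (a). Lemma \ref{energy} with $\kappa=1$ and \eqref{bounds} give
\[
\|y\|^2\le C\big(\|x\|\|y\|+\|x\|^2+\|y\|\|\beta\|+\|x\|\|\gamma\|\big),
\]
where $C$ depends only on $K$ and $K_\Theta$. Insert \eqref{gronwall}. If $T_0$ is small, the terms in $\|y\|^2$ on the right can be absorbed, and the estimate follows.

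\textbf{Step 2:} Assume (b). Set
\[
\phi_t=\frac\lambda d\int_0^t\tr F_s\,ds,\quad a_t=\frac\lambda d\int_0^t\tr A_s\,ds,\quad\hat x=e^{-\phi}x,\quad\hat y=e^{a}y,\quad\kappa=e^{-\phi-a}.
\]
Then $\dot{\hat x}=-\kappa G\hat y+\lambda F^\circ\hat x+e^{-\phi}\beta$, and $\hat y+\int_0^\cdot\hat k_sds$ is a martingale for
\[
\hat k=\lambda(A^\circ)^\top\hat y+\lambda\kappa^{-1}S\hat x+e^a\gamma .
\]
By concavity, $\Theta(\hat x,S\hat x)\ge\theta|\hat x|^2$. Also $K_\Theta(|F^\circ|+|A^\circ|)\le\frac32\sqrt\theta$. The integrand in Lemma \ref{energy} is therefore at least
\[
\kappa|\hat y|^2+\lambda\Big(\theta\kappa^{-1}|\hat x|^2-\tfrac32\sqrt\theta\,|\hat x||\hat y|\Big)-C\big(|y||\beta|+|x||\gamma|\big)
\ge\tfrac7{16}\kappa|\hat y|^2-C\big(|y||\beta|+|x||\gamma|\big).
\]
Hence $\|y\|^2\le C(\|y\|\|\beta\|+\|x\|\|\gamma\|)$, and we conclude with \eqref{gronwall}.
\end{proof}

From now on, $\Pi$ is the orthogonal projection of $L^2_{\F^0}$ onto $\cM_{\F^0}$. Its kernel is $\cN_{\F^0}$.

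\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemma \ref{reduction} it suffices to treat \eqref{FB}. Uniqueness follows from Lemma \ref{apriori}.

\textbf{Step 1:} We solve \eqref{FBl} for $\lambda=0$. Write $Y=M-\int_0^\cdot\gamma_sds$ and put $\psi_t=T^{-1}\E[\xi]+\beta_t+G_*\int_0^t\gamma_sds$. For $L=\infty$ the terminal condition says that $G_*M-\psi\in\cN_{\F^0}$. So $M=G_*^{-1}\Pi\psi$ gives a solution.

For $L<\infty$ the terminal condition reads
\[
L^{-1}M_T+\int_0^TG_*M_tdt=\Xi:=\int_0^T(\psi_t+L^{-1}\gamma_t)dt .
\]
The left side equals $\Sigma_0M_0+\int_{(0,T]}\Sigma_tdM_t$, where $\Sigma_t=L^{-1}I+(T-t)G_*$. By \eqref{Dconv}, $\Theta(\Sigma_ty,y)\ge(T-t)|y|^2$, so $\Sigma_t$ is invertible on all of $[0,T]$. With $\Xi_t=\E[\Xi|\cF_t^0]$, a solution is given by $M=\Sigma_0^{-1}\Xi_0+\int_{(0,\cdot]}\Sigma_t^{-1}d\Xi_t$.

\textbf{Step 2:} Suppose that \eqref{FBl} is solvable at $\lambda$ for all inputs. Map a pair $(\nu,Y)\in(L^2_{\F^0})^2$ to the solution at $\lambda$ with inputs
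\[
\beta+\varepsilon\big[A\nu+f(\cdot,\nu)-g(\cdot,Y)+G_*Y\big],\qquad\gamma+\varepsilon\big[A^\top Y+q(\cdot,\nu)\big].
\]
By Lemma \ref{apriori} this is a contraction for $\varepsilon\le\varepsilon_0$, with $\varepsilon_0>0$ independent of $\lambda$. Its fixed point solves \eqref{FBl} at $\lambda+\varepsilon$. We reach $\lambda=1$ in finitely many steps.

\textbf{Step 3:} Let $(\nu,Y)$ and $(\nu^L,Y^L)$ be the constrained and the penalized solutions. For $L>1/T$ put $\tau=T-1/L$ and
\[
\tilde Y_t=Y_{t\wedge\tau},\qquad\tilde\nu_t=\nu_t+(t-\tau)^+Y_\tau .
\]
Then $\tilde Y_T=L\tilde\nu_T$. Thus $(\tilde\nu,\tilde Y)$ solves the penalized version of \eqref{FBl} at $\lambda=1$, with inputs bounded by
\[
C1_{\{t>\tau\}}\big(|Y_\tau|+|Y_t|+|\nu_t|+|q(t,0)|\big).
\]
The same expression bounds $|\tilde\nu_t-\nu_t|+|\tilde Y_t-Y_t|$, and by \eqref{decay} its norm tends to zero as $L\to\infty$. Lemma \ref{apriori} gives $\|\nu^L-\nu\|+\|Y^L-Y\|\to0$. Since $\hat\mu$ is Lipschitz, $\|\mu^L-\mu\|\to0$ as well.
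\end{proof}

\subsection{Necessity of the criterion}\label{s3}

In this subsection the common noise is Brownian and $T$ is fixed. For a bounded $\F^0$-progressive matrix process $G$, define
\[
\cT_G:\cM_{\F^0}\to\cM_{\F^0},\qquad\cT_GY:=\Pi(GY).
\]
Its adjoint is $\cT_{G^\top}$. For the game \eqref{linear} we have $g(t,y)=G_ty-\beta_t$ and $q=0$. By Lemma \ref{reduction}, its equilibria correspond to the solutions of
\begin{equation}\label{operator}
\cT_GY=\Pi\big(\beta+T^{-1}\E[\xi]\big).
\end{equation}
So an equilibrium exists for every $\beta$ if and only if $\cT_G$ is onto. By Hilbert space duality, this holds if and only if $\cT_{G^\top}$ is bounded below, that is, $\|\cT_{G^\top}Y\|\ge c\|Y\|$ for some $c>0$.

\begin{lemma}\label{bellman}
Let $\cG$ be nonempty and compact. If $\cT_G$ is bounded below for every progressive $\cG$-valued $G$, then $\cG$ is dissipative.
\end{lemma}

\begin{proof}
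Work on the Wiener space of the dimension of $W^0$. For $\tau>0$ and $x,y\in\R^d$, let $\mathcal S(\tau,x,y)$ be the set of pairs $(v,Y)$ of square integrable progressive processes on $[0,\tau]$ such that $\int_0^\tau v_tdt=x$ and $Y$ is a martingale on $[0,\tau)$ with $Y_0=y$. It contains a constant pair. For $N\in\mathbb N$ put
\[
c_N(v,y):=N\min_{G\in\cG}|v-Gy|^2-|y|^2,\qquad
V_N(\tau,x,y):=\inf_{\mathcal S(\tau,x,y)}\E\int_0^\tau c_N(v_t,Y_t)dt\in[-\infty,\infty).
\]

\textbf{Step 1:} We show that $V_N(T/2,0,0)\ge0$ for some $N$. Otherwise, for each $N$ there is $(v^N,Y^N)\in\mathcal S(T/2,0,0)$ of negative cost. A Borel selection of the minimizer in $c_N$ gives a progressive $\cG$-valued $G^N$ with
\[
N\,\E\int_0^{T/2}|v^N_t-G^N_tY^N_t|^2dt<\E\int_0^{T/2}|Y^N_t|^2dt .
\]
Partition $\Omega$ into events $E_N\in\cF^0_{T/2}$ of positive probability. Shift the three processes to $[T/2,T]$, driving them by the increments of $W^0$ after $T/2$. Let $G$ be a fixed element of $\cG$ before $T/2$, and the shifted $G^N$ on $E_N$ afterwards. Let $(\tilde v^N,\tilde Y^N)$ be the shifted pair on $E_N\times[T/2,T]$, and zero elsewhere. Then $\tilde v^N\in\cN_{\F^0}$, and $\tilde Y^N\in\cM_{\F^0}$ because $Y^N_0=0$. Hence
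\[
\|\cT_G\tilde Y^N\|=\|\Pi(G\tilde Y^N-\tilde v^N)\|<N^{-1/2}\|\tilde Y^N\|\qquad\text{for all }N,
\]
a contradiction. Fix such an $N$, write $V=V_N$, and set
\[
\Psi(x,y):=\inf_{\tau>0}V(\tau,x,y).
\]

\textbf{Step 2:} Multiplication of $(v,Y)$ by a constant, and Brownian scaling, give
\[
V(\tau,sx,sy)=s^2V(\tau,x,y)\quad(s\ne0),\qquad V(s\tau,sx,y)=sV(\tau,x,y)\quad(s>0).
\]
Combining the two,
\begin{equation}\label{scale}
V(\tau,x,sy)=sV(s\tau,x,y)\qquad(s>0).
\end{equation}
Thus $\Psi(-x,-y)=\Psi(x,y)$ and $\Psi(sx,y)=\Psi(x,sy)=s\Psi(x,y)$ for $s>0$. By Step 1 and scaling, $\Psi(0,0)=0$.

\textbf{Step 3:} We show that $\Psi$ is subadditive in $y$. Fix $y_1,y_2$ and $\tau_1,\tau_2>0$. Define $\tau$ by $\tau^{-1}=\tau_1^{-1}+\tau_2^{-1}$, and let $p_i=\tau/\tau_i$, so that $p_1+p_2=1$. Choose complementary events $E_1,E_2$ with probabilities $p_1,p_2$, known at time $\varepsilon$. On $[0,\varepsilon]$ take $v=0$, and let $Y$ be the martingale that ends at $y_i/p_i$ on $E_i$. It starts at $y_1+y_2$ and is bounded uniformly in $\varepsilon$. On $E_i$, continue with any pair from $\mathcal S(\tau,x,y_i/p_i)$, driven by the increments after $\varepsilon$. By \eqref{scale},
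\[
V(\tau+\varepsilon,x,y_1+y_2)\le C\varepsilon+\sum_{i=1}^2p_iV(\tau,x,y_i/p_i)=C\varepsilon+\sum_{i=1}^2V(\tau_i,x,y_i).
\]
Letting $\varepsilon\to0$ and then minimizing over $\tau_1,\tau_2$ gives $\Psi(x,y_1+y_2)\le\Psi(x,y_1)+\Psi(x,y_2)$. In particular $0\le\Psi(0,y)+\Psi(0,-y)=2\Psi(0,y)$. So $\Psi(0,y)$ is finite, and it is zero by homogeneity in $x$.

\textbf{Step 4:} Run the constant pair $(u/s,y)$ for a time $s>0$ and continue with a pair from $\mathcal S(\tau,x,y)$. This yields
\begin{equation}\label{concat}
\Psi(x+u,y)\le\Psi(x,y)+s\,c_N(u/s,y).
\end{equation}
With $r=1+\max_{G\in\cG}|G|$, the last term is at most $2N(|u|^2/s+sr^2|y|^2)$. Minimizing over $s$,
\[
\Psi(x+u,y)\le\Psi(x,y)+4Nr|u||y| .
\]
Since $\Psi(0,y)=0$, it follows that $\Psi$ is finite, that $\Psi(x,0)=0$, and that (P3) holds. With Steps 2 and 3, $\Theta:=-\Psi$ is a concave pairing. Finally, \eqref{concat} with $s=1$ and $u=Gy$ is \eqref{D}.
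\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Theorem \ref{thm1}(a) shows that (i) implies (ii). The games \eqref{linear} satisfy (H) with a constant depending only on $\cG$, so (ii) implies (iii).

Assume (iii), and let $G$ range over the progressive $\cG$-valued processes. Every $\cT_G$ is onto, so every $\cT_{G^\top}$ is bounded below. By Lemma \ref{bellman}, the set $\cG^\top$ of transposed matrices is dissipative. The linear games with gain in $\cG^\top$ satisfy condition (b) of Theorem \ref{thm1} with $\theta=0$, so every $\cT_{G^\top}$ is onto. Then every $\cT_G$ is bounded below, and a second application of Lemma \ref{bellman} gives (i).
\end{proof}

\subsection{The role of the dimension}\label{s4}

Since $\langle Gy,Hy\rangle=\tr(H^\top Gyy^\top)$, the separation theorem shows that a compact set $\cG$ is monotone if and only if
\[
0\notin\mathcal C(\cG):=\conv\{Gyy^\top:G\in\cG,\ |y|=1\}.
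\]
The obstructions to monotonicity are therefore relations $\sum_kG_ky_ky_k^\top=0$. In the plane we can reduce to four terms, and four terms also obstruct every concave pairing. In dimension three we exhibit five terms that do not.

\begin{lemma}\label{plane}
If $d\le2$, every dissipative set is monotone.
\end{lemma}

\begin{proof}
By \eqref{Dconv} we may assume that $\cG$ is convex, and all its elements are invertible. This settles $d=1$. Let $d=2$ and suppose that $0\in\mathcal C(\cG)$.

\textbf{Step 1:} Fix $G_*\in\cG$ and let $\cG_\lambda=(1-\lambda)G_*+\lambda\cG\subset\cG$. The set $\cG_0$ is monotone, with $H=G_*$. By compactness there is a smallest $\lambda_*\in(0,1]$ with $0\in\mathcal C(\cG_{\lambda_*})$. For $\lambda<\lambda_*$ there is a linear functional of norm one that is positive on $\mathcal C(\cG_\lambda)$. A limit of such functionals as $\lambda\uparrow\lambda_*$ is nonzero and nonnegative on $\mathcal C(\cG_{\lambda_*})$. Hence $0$ is a convex combination of matrices $Gyy^\top$ that lie in its kernel, which has dimension three. By Carath\'eodory's theorem four matrices suffice. Absorbing the weights into the vectors, we obtain
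\[
\sum_{k=1}^4v_ky_k^\top=0,\qquad v_k=G_ky_k,\quad G_k\in\cG,\quad\text{not all }y_k=0 .
\]

\textbf{Step 2:} If $y_k=s_ky$ for all $k$, then $(\sum_ks_k^2G_k)y=0$, which contradicts invertibility. So after relabelling, $y_2,y_4$ form a basis. Write $y_1=a_1y_2+a_2y_4$ and $y_3=a_3y_2+a_4y_4$. The relation becomes
\[
-a_1v_1=a_3v_3+v_2,\qquad-a_4v_3=a_2v_1+v_4 .
\]
We use (P1) in each of the next four lines. In the first and third we use superadditivity and $\Theta(v_k,y_k)\ge|y_k|^2$. In the second and fourth we use \eqref{D}:
\begin{align*}
\Theta(v_1,a_2y_4)=\Theta(v_1,y_1-a_1y_2)&\ge|y_1|^2+\Theta(-a_1v_1,y_2),\\
\Theta(-a_1v_1,y_2)=\Theta(a_3v_3+v_2,y_2)&\ge|y_2|^2+\Theta(v_3,a_3y_2),\\
\Theta(v_3,a_3y_2)=\Theta(v_3,y_3-a_4y_4)&\ge|y_3|^2+\Theta(-a_4v_3,y_4),\\
\Theta(-a_4v_3,y_4)=\Theta(a_2v_1+v_4,y_4)&\ge|y_4|^2+\Theta(v_1,a_2y_4).
\end{align*}
Adding them gives $0\ge\sum_k|y_k|^2$, a contradiction.
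\end{proof}

We turn to $d=3$. For $x,y\in\R^3$ introduce
\[
\zeta=x_1+ix_2,\qquad r=\frac{y_1+y_3}2,\qquad z=\frac{y_1-y_3}2+iy_2,\qquad w=w(x,y)=r\zeta+z\bar\zeta ,
\]
where the bar now denotes complex conjugation. The map $w$ is real bilinear, and $\re w=x_1y_1+x_2y_2$. Let $\chi(w)=w^2/\bar w$, with $\chi(0)=0$. This function is Lipschitz, and $\chi(sw)=s\chi(w)$ for real $s$. Define
\begin{equation}\label{Lambda}
\Lambda(x,y):=\re\Big[\frac\zeta{\bar\zeta}\big(\chi(w)-\zeta z\big)\Big]-8|w|,
\end{equation}
with $\Lambda=0$ if $\zeta=0$. For $k=1,\dots,5$ let $\vartheta_k=2\pi k/5$, $\omega_k=e^{i\vartheta_k}$, and
\[
v^k=(\cos\vartheta_k,\ \sin\vartheta_k,\ 0)^\top,\qquad y^k=(1-\cos2\vartheta_k,\ -\sin2\vartheta_k,\ 1+\cos2\vartheta_k)^\top .
\]
Thus $v^k$ has $\zeta=\omega_k$, and $y^k$ has $r=1$ and $z=-\omega_k^2$. We have
\begin{equation}\label{five}
w(v^k,y^k)=0,\qquad\langle v^k,y^k\rangle=0,\qquad\sum_{k=1}^5v^k(y^k)^\top=0 .
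\end{equation}
The last identity holds because the entries of $v^k(y^k)^\top$ are fixed linear combinations of $\omega_k^{\pm1}$ and $\omega_k^{\pm3}$.

\begin{lemma}\label{space}
The function $\Lambda$ is a concave pairing, and there is a constant $C$ such that
\begin{equation}\label{increase}
\Lambda(x+v^k,y)-\Lambda(x,y)\ge1-C|y-y^k|\qquad\text{for all }x,y\in\R^3,\ k=1,\dots,5 .
\end{equation}
\end{lemma}

By \eqref{five}, no bilinear form satisfies \eqref{increase}.

\begin{proof}
\textbf{Step 1:} Property (P1) is immediate. Put $u=\zeta/\bar\zeta$. Then $|u|=1$, $|\nabla_xu|\le2/|\zeta|$ and $|\chi(w)-\zeta z|\le C|\zeta||y|$, and (P3) follows. For fixed $x$, both $w$ and $\zeta z$ are linear in $y$. In polar coordinates $w=\varrho e^{i\vartheta}$,
\[
8|w|-\re[u\chi(w)]=\varrho\,\varphi(\vartheta),\qquad\varphi(\vartheta)=8-\cos(3\vartheta+\arg u).
\]
This is a convex function of $w$, since $\varphi+\varphi''=8+8\cos(3\vartheta+\arg u)\ge0$. This proves (P2).

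\textbf{Step 2:} Let $y=y^k$. Then $w=\zeta-\omega_k^2\bar\zeta$, so $\bar w=-\omega_k^{-2}w$ and $\chi(w)=-\omega_k^2w$. Hence $\chi(w)-\zeta z=\omega_k^4\bar\zeta$. As $\omega_k^5=1$,
\[
\Lambda(x,y^k)=\re(\bar\omega_k\zeta)-8|w(x,y^k)| .
\]
Since $w(v^k,y^k)=0$, the function $s\mapsto\Lambda(x+sv^k,y^k)$ has derivative $1$.

\textbf{Step 3:} Let $y$ be arbitrary, and let $\zeta_s,u_s,w_s$ be the values at $(x+sv^k,y)$. Then $\dot\zeta_s=\omega_k$ and $\dot w_s=w(v^k,y-y^k)$. Except at finitely many $s$,
\[
\Big|\frac d{ds}\Lambda(x+sv^k,y)-D_s(y)\Big|\le C|y-y^k|,\qquad
D_s(y):=\re\big[\dot u_s(\chi(w_s)-\zeta_sz)-u_s\omega_kz\big].
\]
We have $|\dot u_s|\le2/|\zeta_s|$, while $\chi(w_s)-\zeta_sz$ is $C|\zeta_s|$-Lipschitz in $y$. So $D_s$ is Lipschitz in $y$, uniformly in $x$ and $s$. By Step 2, $D_s(y^k)=1$. Integration over $s\in[0,1]$ gives \eqref{increase}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
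Monotone sets are dissipative, so the case $d\le2$ follows from Lemma \ref{plane}.

\textbf{Step 1:} Let $d=3$ and
\[
G_k:=I+\frac{v^k(y^k)^\top-y^k(v^k)^\top-y^k(y^k)^\top}{|y^k|^2},\qquad
\Theta_\varepsilon(x,y):=\langle x,y\rangle+\varepsilon\Lambda(x,y).
\]
Then $G_ky^k=v^k$. For $y=y^k+\eta$ with $\eta\perp y^k$ we have $\langle G_ky,y\rangle=|\eta|^2$. By \eqref{increase} and (P3),
\[
\Lambda(x+G_ky,y)-\Lambda(x,y)\ge1-C|\eta|-C|\eta||y|\ge\tfrac12-C_1|\eta|^2
\]
for a constant $C_1>0$. Fix $0<\varepsilon\le1/(2C_1)$. Then, for some $c>0$ and all $x$,
\[
\Theta_\varepsilon(x+G_ky,y)-\Theta_\varepsilon(x,y)\ge\tfrac12(|\eta|^2+\varepsilon)\ge c|y|^2 .
\]
Since $\Theta_\varepsilon(sx,sy)=s^2\Theta_\varepsilon(x,y)$ for real $s$, the lower bound $c|y|^2$ extends to all $y$ not orthogonal to $y^k$, and by continuity to all $y$.

For $d>3$, replace $G_k$ by $G_k\oplus I$, let $\Lambda$ act on the first three coordinates, and regard $v^k,y^k$ as vectors in $\R^d$. The bound persists, with $\min(c,1)$ in place of $c$. By (P3), if $\delta>0$ is small, the closed $\delta$-neighbourhood $\cG$ of $\{G_1,\dots,G_5\}$ is dissipative for a multiple of $\Theta_\varepsilon$.

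\textbf{Step 2:} Suppose that $\langle Gy,Hy\rangle\ge0$ for all $G\in\cG$ and all $y$. Minimizing over the ball around $G_k$ gives
\begin{equation}\label{weak}
\langle G_ky,Hy\rangle\ge\delta|y||Hy| .
\end{equation}
Take $y=y^k$ and sum over $k$. The left sides add up to zero by \eqref{five}, so $Hy^k=0$ for all $k$. Now add the inequalities \eqref{weak} for $G_1$ at the two points $y\pm sy^1$, $s>0$. This gives $\langle G_1y,Hy\rangle\ge\delta s|y^1||Hy|$. Letting $s\to\infty$ shows that $Hy=0$ for every $y$.
\end{proof}

\begin{remark}
For small $\varepsilon$ we have $\Theta_\varepsilon(x,x)\ge\frac12|x|^2$. Hence Theorem \ref{thm1}(b) applies to all games satisfying (H) with gain in this set $\cG$, $Q=I$, and sufficiently small $l'$, $A^\circ$ and $(f')^\circ$. It gives wellposedness on every horizon, for the constrained system and for the ordinary FBSDE with $Y_T=L\nu_T$. The number $\delta$ is small, and we have not tried to optimize it.
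\end{remark}

The game without equilibrium in Theorem \ref{thm2} is obtained indirectly and has an exogenous drift. We end with an explicit game with $\beta=0$, driven by a single random time. It shows that the obstruction is created by the common noise.

\begin{example}\label{ex}
Let $d=2$ and
\[
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad G^a=\begin{pmatrix}1&0\\-2&1\end{pmatrix},\qquad G^b=\begin{pmatrix}0&-1\\1&2\end{pmatrix}.
\]
Let $\cG$ consist of $G^a$, $G^b$ and their conjugates by $J$. Each of these four matrices has $1$ as its only eigenvalue. Their quadratic forms are $(y_1\mp y_2)^2$, $2y_2^2$ and $2y_1^2$. Every other element of $\conv\cG$ therefore has a positive definite quadratic form, and all of $\conv\cG$ is invertible. For deterministic $\cG$-valued $G$, the game \eqref{linear} with $\beta=0$ has an equilibrium, given by $Y=(\int_0^TG_tdt)^{-1}\E[\xi]$.

Now let $p=2-\sqrt3$, so that $(1-p)^2=2p$. Put $T=1/(1-p)$ and $t_n=(1-p^n)T$. Let $\sigma\ge1$ be an integer-valued random variable with $\mathbb P(\sigma>n)=p^n$, and let $\F=\F^0$ be generated by the process $1_{\{t\ge t_\sigma\}}$. Take $\xi=(1,0)^\top$ and $\beta=0$, and define
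\[
(G_t,\tilde Y_t)=\begin{cases}
\big(J^nG^aJ^{-n},\ p^{-n}J^n(1,1)^\top\big),&t_n\le t<t_{n+1},\ n<\sigma,\\[3pt]
\big(J^nG^bJ^{-n},\ \frac{p^{-n}}{1-p}J^n(2,0)^\top\big),&t\ge t_\sigma,\ n=\sigma-1 .
\end{cases}
\]
We claim that the game \eqref{linear} with this gain has no equilibrium.

Since $(1,1)^\top=J(1,1)^\top+(2,0)^\top$, the process $\tilde Y$ is a martingale on $[0,T)$. Let $\tilde\nu_t=\xi-\int_0^tG_s\tilde Y_sds$. Then $\tilde\nu_{t_n}=J^n\xi$ for $n\le\sigma$. After $t_\sigma$ the path is linear, and it reaches $0$ at $T$ because $2p/(1-p)^2=1$. Thus $|\tilde\nu_{t_n}|=p^{(n-\sigma)^+}$ and $|\tilde Y_{t_n}|\le Cp^{-(n\wedge\sigma)}$, which gives
\[
\E|\tilde\nu_{t_n}|^2=O(p^n),\qquad\E|\tilde Y_{t_n}|^2=O(p^{-n}).
\]
Moreover $\langle G_t\tilde Y_t,\tilde Y_t\rangle=0$, so $\E\langle\tilde\nu_t,\tilde Y_t\rangle=1$ for all $t<T$. If \eqref{FB} had a solution $(\nu,Y)$, then \eqref{decay} would imply
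\[
\E\langle\tilde\nu_{t_n}-\nu_{t_n},\tilde Y_{t_n}-Y_{t_n}\rangle\to1 .
\]
By the product rule, however, this expectation equals $-\E\int_0^{t_n}\langle G_s(\tilde Y_s-Y_s),\tilde Y_s-Y_s\rangle ds\le0$. This proves the claim.
\end{example}

\end{document}
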